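# THE EXACT ORDER OF THE WORST-CASE TAIL FOR THE MAXIMUM OF A SUM OF SUBGAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

We consider normalized sums of $n$ independent copies of a random field with subgaussian values and increments on an Ahlfors regular space of dimension $\kappa$. The largest possible probability that such a sum exceeds a level $u$ is found up to constant factors, simultaneously for all $n\ge1$ and $u\ge2$. The factor in front of $e^{-u^2/2}$ has order $u^{2\kappa}$ for bounded $n$, as in a bound of Ostrovsky and Rogover. It reaches the Gaussian order $u^{\kappa-1}$ only when $n$ is of order $u^2$.

*Key words:* sums of random fields, subgaussian norm, tail of maximum, chaining, concentration function, lower bounds.

*Mathematics Subject Classification:* primary 60G70; secondary 60E15, 60F10, 60G60.

## 1. Introduction. Notations. Statement of problem.

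The subgaussian norm of a random variable is
$$\|Y\|=\inf\{\tau>0:\ \mathbf Ee^{\lambda Y}\le e^{\lambda^2\tau^2/2}\text{ for all real }\lambda\}.$$
Let $(T,d)$ be a compact metric space with closed balls $S(t,r)$. We assume that it is Ahlfors regular: for some $\kappa>0$, $A\ge1$ and Borel probability measure $\mu$,
$$A^{-1}r^\kappa\le\mu(S(t,r))\le Ar^\kappa,\qquad t\in T,\ 0<r\le1.\tag{1}$$
For example, $[0,1]^k$ with the distance $|t-s|^\alpha$, $0<\alpha\le1$, has $\kappa=k/\alpha$. The letters $c,C$ denote positive constants depending only on $A,\kappa$, and $\asymp$ denotes equality up to such factors. The upper bounds use only one consequence of (1):
$$\text{every }U\subset T\text{ contains an }r\text{-net of }U\text{ with at most }Cr^{-\kappa}\text{ points},\quad 0<r\le1.\tag{2}$$

Let $\mathcal S$ be the class of continuous random fields on $T$ with
$$\|\xi(t)\|\le1,\qquad\|\xi(t)-\xi(s)\|\le d(t,s).$$
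For independent copies $\xi_i$ of $\xi$ put
$$\eta_n=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad Q_n(u)=\mathbf P\Big(\sup_T\eta_n>u\Big),\qquad \overline Q_n(u)=\sup_{\xi\in\mathcal S}Q_n(u).$$

Ostrovsky and Rogover [10, Theorems 1 and 2] bound $Q_n(u)$ by the Chernoff bound times a covering number; see [7] for an earlier entropy version. Under (1) the chaining functional of a ball is proportional to its radius. Their estimate then takes the form $Cu^{2\kappa}e^{-u^2/2}$, the same for every $n$. For Gaussian fields the correct order is $u^{\kappa-1}e^{-u^2/2}$ (Pickands [12], Talagrand [14]).

**The problem is to find how far the estimate of [10] can be improved for given $n$ and $u$.** Put
$$m=\min(n,u^2),\qquad L=\frac{u^2}{\sqrt m},\qquad R=\min\Big(\frac{u^2}m,\sqrt{1+\log m}\Big),\qquad W=\sqrt{1+me^{-u^2/(2m)}},$$
$$F_n(u)=\frac{L^\kappa}{RW}\,e^{-u^2/2}.$$
We prove under (1) that $\overline Q_n(u)\asymp F_n(u)$ for all $n\ge1$, $u\ge2$. In particular,
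$$e^{u^2/2}\,\overline Q_n(u)\asymp\begin{cases}\dfrac{u^{2\kappa}}{n^{\kappa/2}\sqrt{1+\log n}},& n\le u^2/(4\log u),\\[3mm] u^{\kappa-1},& n\ge u^2.\end{cases}$$
The fields giving the lower bound depend on $n$ and $u$.

Two-sided estimates for one field, with the second term of the logarithm of the tail found up to constant multiples, are due to Ostrovskii [9]. The new point here is the dependence on $n$. Talagrand [14] obtained prefactors of Gaussian type for empirical processes indexed by sets or bounded functions. Boundedness forces $u=O(\sqrt n)$, so the first regime above does not occur there. The asymptotics of [3], [8] concern approximately Gaussian fields.

We use several known ideas. Likelihood ratios are a standard tool for maxima of fields [4], [8]. So is gaining a factor in Chernoff's bound from the spread of the tilted law [15]. The study of the frequencies at which a characteristic function is large follows Halász [5], and the map in Lemma 3 is of Assouad's type [1]. The main additional step is to show that the points where the tilted law is almost a lattice law contribute little when taken together, although Chernoff's bound may be nearly exact at each of them.

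## 2. Auxiliary facts.

Besides the Berry–Esseen and Marcinkiewicz–Zygmund inequalities [11], we need three published results.

**1.** (Esseen; see [11, Chapter 1].) For every real random variable $Y$,
$$\sup_y\mathbf P(y\le Y\le y+1)\le C\int_0^1|\mathbf Ee^{i\theta Y}|\,d\theta.$$

**2.** (Kearns and Saul [6]; proof in [2, Theorem 4].) If $\mathbf P(H)=p\in(0,1/2)$, then
$$\|1_H-p\|^2\le\frac{1-2p}{2\log((1-p)/p)}.$$

**3.** (Pinelis [13].) If $\sigma_i$ are independent symmetric signs and $\sum\alpha_i^2\le1$, then $\mathbf P(\sum\alpha_i\sigma_i\ge y)\le Cy^{-1}e^{-y^2/2}$ for $y>0$.

Let $X$ be a function of $\xi$ with all exponential moments, and let $X^{(i)}$ be the same function of $\xi_i$. We identify $\xi$ with $\xi_1$. Define
$$\ell(X)=\sum_{i=1}^n\big(X^{(i)}-\log\mathbf Ee^X\big),\qquad d\mathbf P_X=e^{\ell(X)}d\mathbf P,$$
$$q(X)=\sup_y\mathbf P_X\Big(y\le\sum_{i\le n/2}X^{(i)}\le y+1\Big).$$
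The copies remain independent and identically distributed under $\mathbf P_X$. Given a second such variable $X'$, put $D=X-X'$ and $\bar D=D-\mathbf E_XD$. Then
$$\ell(X)-\ell(X')=\sum_{i=1}^n\big(\bar D^{(i)}+\log\mathbf E_Xe^{-\bar D}\big)=\Sigma_1+\Sigma_2,\tag{3}$$
where $\Sigma_1$ and $\Sigma_2$ are the sums over $i\le n/2$ and $i>n/2$.

**Lemma 1.** *For all real $y,z$ we have $\mathbf P(\ell(X)>y)\le2q(X)e^{-y}$ and*
$$\mathbf P\big(\ell(X)>y,\ \ell(X)-\ell(X')>z\big)\le2q(X)e^{-y}\sum_{k=1,2}\mathbf P_X(\Sigma_k>z/2).$$

**Proof.** For any event $E$,
$$\mathbf P(\ell(X)>y,\ E)\le\sum_{j\ge0}e^{-y-j}\,\mathbf P_X\big(\ell(X)\in[y+j,y+j+1],\ E\big).$$
If $E$ depends on only one half of the copies, condition on that half. The other half has at least $\lfloor n/2\rfloor$ terms, so the last probability is at most $q(X)\mathbf P_X(E)$. Apply this to the sure event and to the events $\{\Sigma_k>z/2\}$. ∎

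For a family $(X_t)$ we write $\ell_t,\mathbf P_t,\mathbf E_t$ for $\ell(X_t),\mathbf P_{X_t},\mathbf E_{X_t}$.

**Lemma 2.** *Assume (2). Let $U\subset T$ be finite, and suppose that for $t,s\in U$ and $z\ge0$*
$$q(X_t)\le q,\qquad \mathbf P_t\big(|X_t-X_s|>z\beta d(t,s)\big)\le4e^{1-z},$$
*where $M=\beta\sqrt n\ge1$. For each $0<\rho\le1/2$ there is $U_0\subset U$, with $|U_0|\le C(M/\rho)^\kappa$, such that for all $x$*
$$\mathbf P\Big(\max_U\ell_t>x\Big)\le\mathbf P\Big(\max_{U_0}\ell_t>x-1\Big)+C\rho\,qM^\kappa e^{-x}.\tag{4}$$
*In particular,*
$$\mathbf P\Big(\max_U\ell_t>x\Big)\le CqM^\kappa e^{-x}.\tag{5}$$

**Proof.** Take $r_j$-nets $U_j\subset U$ as in (2), with $r_j=2^{-j}\rho/M$. For large $j$ we have $U_j=U$. To each $t\in U_j$, $j\ge1$, assign a parent $s\in U_{j-1}$ within distance $r_{j-1}$, and use (3) with $X=X_t$, $X'=X_s$.

Since $\beta r_{j-1}\le1/2$, the tail assumption gives $0\le\log\mathbf E_te^{-\bar D}\le C(\beta r_{j-1})^2$. Also $Mr_{j-1}\le1$. The Marcinkiewicz–Zygmund inequality therefore gives
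$$\mathbf E_t|\Sigma_k|^{2\kappa+2}\le C(Mr_{j-1})^{2\kappa+2}.$$

The numbers $z_j=2^{-j/2}/3$, $j\ge1$, have sum less than one. Suppose $\max_U\ell_t>x$ and $\max_{U_0}\ell_t\le x-1$. In the chain of ancestors of a maximizer, take the first level $j$ at which $\ell$ exceeds $x-1+z_1+\dots+z_j$. The corresponding $t\in U_j$ and its parent $s$ satisfy $\ell_t>x-1$ and $\ell_t-\ell_s>z_j$. By Lemma 1 and Markov's inequality, the total probability of these events is at most
$$Cqe^{-x}\sum_{j\ge1}(2^jM/\rho)^\kappa(\rho2^{-j/2})^{2\kappa+2}\le C\rho\,qM^\kappa e^{-x}.$$
This proves (4). For (5), take $\rho=1/2$ and apply Lemma 1 at each point of $U_0$. ∎

## 3. Main result.

**Theorem 1.** *Under (1), for all $n\ge1$ and $u\ge2$,*
$$cF_n(u)\le\overline Q_n(u)\le CF_n(u).$$
*The upper bound needs only (2).*

The lower bound is proved by the examples of Section 5.

**Proof of the upper bound.**

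**Step 1. Reductions.** It suffices to bound the maximum over a finite set $U\subset T$. Put
$$a=u/\sqrt n,\qquad x=u^2/2,\qquad\beta=a\max(1,a),\qquad X_t=a\xi(t),\qquad\Lambda_t=\log\mathbf Ee^{X_t}.$$
Then $\beta\sqrt n=L$ and $0\le\Lambda_t\le a^2/2$. The inequality $\eta_n(t)>u$ means $\ell_t>u^2-n\Lambda_t$, and it implies $\ell_t>x$.

By Cauchy–Schwarz, $\mathbf P_t(E)\le e^{a^2}\mathbf P(E)^{1/2}$ for events depending on one copy. Hence, for a function $D$ of $\xi$,
$$\|D\|\le a\delta\quad\Longrightarrow\quad\mathbf P_t(|D|>z\beta\delta)\le4e^{-z^2/4},\qquad z\ge0.\tag{6}$$
Indeed, this is trivial for $z<2$. For $z\ge2$ the probability is at most $\sqrt2\exp(a^2-\max(1,a^2)z^2/4)\le\sqrt2e^{1-z^2/4}$. So Lemma 2 applies with $M=L$.

By (5) with $q=1$, the points with $\Lambda_t\le3a^2/8$ contribute at most $CL^\kappa e^{-5u^2/8}$. This is at most $CF_n(u)$, since $RW\le Cu^2$. We may thus assume
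$$\Lambda_t>3a^2/8,\qquad t\in U.\tag{7}$$
Fix large constants $a_0,n_0$. If $n<n_0$, then $RW\le C$ and (5) finishes the proof. From now on $n\ge n_0$.

**Step 2. The case $a\le a_0$.** Write $Y=\xi(t)$. From (7), the inequality $e^y\le1+y+y^2e^{|y|}$ and Cauchy–Schwarz,
$$3/8\le\mathbf EY^2e^{a_0|Y|}\le C(\mathbf E|Y|)^{1/2}.$$
Since $\mathbf EY=0$, for every real $y$ we have
$$\mathbf E|Y|\le2\mathbf E|Y-y|\le C(\mathbf E_t(Y-y)^2)^{1/2}.$$
So under $\mathbf P_t$ the variance of $Y$ is at least $c$, and its third absolute moment is at most $C$. The Berry–Esseen inequality gives $q(X_t)\le C(a^{-1}+1)/\sqrt n\le C/u$. Here $RW\le Cu$, and (5) gives the result.

In the remaining steps $a>a_0$, so that $m=n$ and $\beta=a^2$.

**Step 3. The factor $W$.** Let $X=\lambda X_t$, where $t\in U$ and $|\lambda-1|\le a^{-2}$. Put
$$\psi_X(\theta)=1-|\mathbf E_Xe^{i\theta X}|^2=\mathbf E_X\big[1-\cos\theta(X^{(1)}-X^{(2)})\big].$$
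Since $\lfloor n/2\rfloor\ge n/3$, Fact 1 gives
$$q(X)\le C\int_0^1e^{-n\psi_X(\theta)/6}\,d\theta.\tag{8}$$

The convex function $g(\lambda)=\log\mathbf Ee^{\lambda X_t}$ satisfies $0\le g'(1)\le g(2)\le2a^2$. Together with (7), this yields
$$a^2/3\le\log\mathbf Ee^X\le a^2/2+2.$$
Consequently $\mathbf P_X(X<a^2/4)\le e^{-a^2/12}\le1/2$.

Under $\mathbf P$ the variable $X$ is centered and $\|X\|\le2a$. For large $a_0$ it follows that $\mathbf P(X\le a^2/8)\ge1/2$ and $\mathbf E(X\mid X\le a^2/8)\ge-1$. Jensen's inequality then gives $\mathbf P_X(X\le a^2/8)\ge ce^{-a^2/2}$. Therefore
$$\psi_X(\theta)\ge ce^{-a^2/2}\,\mathbf E(1-\cos\theta V)$$
for a random variable $V\ge a^2/8$. Its law is that of $X^{(1)}-X^{(2)}$ under $\mathbf P_X$, given $X^{(1)}\ge a^2/4$ and $X^{(2)}\le a^2/8$.

Put $\gamma=\kappa/1280$. We claim that
$$\int_0^\infty\exp\Big(-\frac{\gamma y^2\theta^2}{24}-\frac{n\psi_X(\theta)}{12}\Big)d\theta\le\frac C{yW},\qquad1\le y\le a^2.\tag{9}$$
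By Jensen's inequality it suffices to consider a fixed value of $V$. The integral of $\exp(-cne^{-a^2/2}(1-\cos\theta V))$ over one period is at most $C/(VW)$. The maxima of $\exp(-\gamma y^2\theta^2/24)$ over successive periods have sum at most $1+CV/y$. As $V\ge y/8$, (9) follows.

Taking $y=1$ and using (8), we obtain
$$q(\lambda X_t)\le C/W,\qquad t\in U,\ |\lambda-1|\le a^{-2}.\tag{10}$$

**Step 4. Non-resonant points.** Put $\epsilon=n^{-\kappa/(4\kappa+12)}$, $\delta=\epsilon/a^2$, $\psi_t=\psi_{X_t}$ and
$$B_t=\{\theta\in[1/R,1]:\ n\psi_t(\theta)\le\gamma\theta^2\log n\},\qquad B_t^+=B_t+[-\delta/R,\delta/R].$$
Call $t$ *resonant* if the Lebesgue measure $|B_t^+|$ is at least $\epsilon^3$.

Let $t$ be non-resonant. If $a^2\le1/\epsilon$, then $B_t$ is empty, since otherwise $|B_t^+|\ge2\epsilon^2/R\ge\epsilon^3$. If $a^2>1/\epsilon$, then $W\le C$ and $|B_t|\le\epsilon^3\le C/R$. In both cases $|B_t|\le C/(RW)$.

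On $[0,1]\setminus B_t$ we have $n\psi_t(\theta)\ge\gamma(R^2\theta^2-1)/2$, because $R^2\le2\log n$. Now (8), and (9) with $y=R$, give $q(X_t)\le C/(RW)$. By (5), the non-resonant points contribute at most $CF_n(u)$.

**Step 5. Resonant points can be compared with a few reference points.** Divide the resonant points into at most $C\delta^{-\kappa}$ cells of diameter at most $\delta$. In each cell choose a maximal family of *reference points* whose sets $B_s^+$ are pairwise disjoint. These sets lie in $[-1,2]$, so the total number of reference points is at most
$$C\delta^{-\kappa}\epsilon^{-3}=CL^\kappa n^{-\kappa/4}.\tag{11}$$

By maximality, each resonant $t$ has a reference point $s$ with $d(t,s)\le\delta$, and frequencies $\theta\in B_t$, $\theta'\in B_s$ with $|\theta-\theta'|\le2\delta/R$. Put
$$\lambda=\theta'/\theta,\qquad X_t'=\lambda X_s,\qquad D=X_t-X_t'.$$
Then $|\lambda-1|\le2\delta\le a^{-2}$ and $\|D\|\le3a\delta$. By (6), both $|D|/\epsilon$ and $|X_t-X_s|/\epsilon$ exceed $z$ with $\mathbf P_t$-probability at most $4e^{-z^2/36}$.

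Let $G$ be the event that $|D^{(i)}|\le1/2$ and $|X_t^{(i)}-X_s^{(i)}|\le1/2$ for $i=1,2$. Then $\mathbf P_t(G^c)\le Ce^{-c/\epsilon^2}$. On $G$, the density of the $\mathbf P_t$-law of $(\xi_1,\xi_2)$ with respect to its $\mathbf P_s$-law is at most
$$\big(e^{1/2}\,\mathbf E_te^{X_s-X_t}\big)^2\le4.$$
We use the identity $\theta D=\theta X_t-\theta'X_s$ and the inequalities
$$1-\cos y\ge y^2/3\quad(|y|\le1),\qquad1-\cos(y-y')\le2(1-\cos y)+2(1-\cos y').$$
They give
$$\frac{\theta^2}3\,\mathbf E_t\big[(D^{(1)}-D^{(2)})^2;\,G\big]\le2\psi_t(\theta)+8\psi_s(\theta')\le12\gamma\theta^2\,\frac{\log n}n.$$
Thus $\mathbf E_t\bar D^2\le18\gamma(\log n)/n+O(n^{-2})$.

We have $e^y\le1+y+y^2+e^{|y|}1_{|y|>1}$, and $\mathbf E_t[e^{|\bar D|};|\bar D|>1]=O(n^{-2})$. Hence $\mathbf E_te^{\pm\bar D}\le1+20\gamma(\log n)/n$. For the decomposition (3) of $\ell_t-\ell(X_t')$, this gives $\mathbf E_te^{\Sigma_k}\le n^{40\gamma}=n^{\kappa/32}$. With $z=(\kappa/8)\log n$, Lemma 1 and (10) yield
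$$\mathbf P\big(\ell_t>x-1,\ \ell_t-\ell(X_t')>z\big)\le Cn^{-\kappa/32}e^{-x}/W.\tag{12}$$

**Step 6. Summation.** Fix a reference point $s$. For the points $t$ assigned to it, each event $\{\ell(X_t')>x-1-z\}$ has the form $\{\sum_i\xi_i(s)>\mathrm{const}\}$. These events are nested, so their union is one of them. By Lemma 1 and (10), its probability is at most $Cn^{\kappa/8}e^{-x}/W$.

Apply (4) to the resonant points, with $\rho=n^{-1/64}$ and $q=C/W$. Sum the last bound over the reference points using (11), and sum (12) over $U_0$. The resonant points contribute at most
$$\frac{CL^\kappa e^{-x}}W\big(n^{-\kappa/8}+n^{-\kappa/64}+n^{-1/64}\big)\le CF_n(u),$$
since $R\le\sqrt{1+\log n}$. ∎

**Corollary.** *Assume (1) and let $u\ge2$.*

*(a) We have $\sup_n\overline Q_n(u)\asymp u^{2\kappa}e^{-u^2/2}$. For each fixed $n$ and each positive function $\omega(u)\to0$, there is a single $\xi\in\mathcal S$ with*
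$$\limsup_{u\to\infty}\frac{Q_n(u)}{\omega(u)u^{2\kappa}e^{-u^2/2}}=\infty.$$

*(b) On a set of pairs $(n,u)$, the relation $\overline Q_n(u)=O(u^{\kappa-1}e^{-u^2/2})$ holds if and only if $u^2/n$ is bounded on that set.*

**Proof.** (a) The first assertion follows from $F_n(u)\le u^{2\kappa}e^{-u^2/2}\le CF_1(u)$. For the second, choose $u_j\to\infty$ with $\omega(u_j)\le2^{-jn}/j$. Mix the fields that give the lower bound at the levels $u_j$, with weights $2^{-j}$. The class $\mathcal S$ is closed under mixtures, and all $n$ copies have type $j$ with probability $2^{-jn}$.

(b) If $a=u/\sqrt n$ is bounded, then $F_n(u)=O(u^{\kappa-1}e^{-u^2/2})$. If $a\ge1$, then $RW\le C\sqrt n$, so $F_n(u)\ge ca^{\kappa+1}u^{\kappa-1}e^{-u^2/2}$. ∎

## 4. Bounds for sums in the spaces $B(\phi)$.

The gain $m^{\kappa/2}$ is not special to the subgaussian case. Let $\phi:\mathbb R\to[0,\infty)$ be even, convex and twice continuously differentiable. Assume that $\phi(0)=0$, $\phi''(0)>0$, $\phi(\lambda)/\lambda\to\infty$ as $\lambda\to\infty$, and $\sup_{\lambda>0}\phi(2\lambda)/\phi(\lambda)<\infty$. Let $\phi^*$ be its Young–Fenchel transform. In this section constants may also depend on $\phi$.

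**Theorem 2.** *Assume (2), and let a continuous field satisfy, for all real $y$,*
$$\mathbf Ee^{y\xi(t)}\le e^{\phi(y)},\qquad\mathbf Ee^{y(\xi(t)-\xi(s))}\le e^{\phi(yd(t,s))}.$$
*Let $n\ge1$, $u\ge2$, $a=u/\sqrt n$ and $\phi'(\lambda)=a$. Then*
$$Q_n(u)\le C\,m^{-\kappa/2}(na\lambda)^\kappa e^{-n\phi^*(a)}.$$

Under (1), the corresponding prefactor in [10, Theorem 2A] has order $(na\lambda)^\kappa$. We do not claim a matching lower bound for general $\phi$.

**Proof.** Put $X_t=\lambda\xi(t)$ and $\lambda_1=\max(1,\lambda)$. The Cauchy–Schwarz and Chernoff inequalities give
$$\mathbf P_t\big(|\xi(t)-\xi(s)|>yd(t,s)\big)\le\sqrt2\exp\big(\phi(2\lambda_1)-\lambda_1y\big).$$
We have $\phi(2\lambda_1)\le C\lambda_1\phi'(\lambda_1)\le\lambda_1y_0$, where $y_0=C'\max(1,a)$ and $C'$ is a large constant. Taking $y=zy_0$ verifies the tail assumption of Lemma 2 with $\beta=\lambda y_0$.

Here $M=C'na\lambda/\sqrt m$, and $M\ge1$ because $\lambda\ge c\min(1,a)$. Finally, $\eta_n(t)>u$ implies $\ell_t>n\phi^*(a)$. Apply (5) with $q=1$. ∎

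## 5. Examples.

We construct $\xi\in\mathcal S$ with $\mathbf P(\sup_T\eta_n\ge u)\ge cF_n(u)$. Applying this at levels $u'\downarrow u$ proves the lower bound of Theorem 1, since $F_n$ is continuous. Put $K=8(\kappa+1)$.

**Lemma 3.** *For $0<r\le1$ and an integer $J\ge1$, there is a map $f$ from $T$ to a Euclidean space such that*
$$|f(t)|_2^2=KJ,\qquad|f(t)|_\infty\le\sqrt K,\qquad|f(t)-f(s)|_1\le C_02^Jd(t,s)/r,$$
*and $|f(t)-f(s)|_2^2\ge2Kj$ whenever $1\le j\le J$ and $d(t,s)\ge2^{j-J}r$. Here $C_0$ depends only on $A,\kappa$.*

**Proof.** Let $r_j=2^{j-J}r$, and let $E_j$ be a maximal $r_j/4$-separated subset of $T$. The vector
$$g_j(t)=\big((1-2d(t,y)/r_j)_+\big)_{y\in E_j}$$
has a coordinate at least $1/2$. By (1), it has at most $C$ nonzero coordinates. Thus $f_j=g_j/|g_j|_2$ satisfies $|f_j(t)-f_j(s)|_1\le Cd(t,s)/r_j$. The supports of $f_j(t)$ and $f_j(s)$ are disjoint if $d(t,s)\ge r_j$. Take $f=\sqrt K(f_1,\dots,f_J)$. ∎

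**Lemma 4.** *Let $f$ be as in Lemma 3, and let $KJ\le v\le w\le2v$. Let $Z(t)=\sum_i\alpha_i(t)\sigma_i$ be a finite sum with continuous coefficients such that*
$$\operatorname{Var}Z(t)=v,\qquad\operatorname{Var}(Z(t)-Z(s))\ge\tfrac12|f(t)-f(s)|_2^2.$$
*Suppose that the $\sigma_i$ are independent and are either all standard normal or all symmetric signs. In the second case assume $|\alpha_i(t)|\le c_0/\sqrt v$, where $c_0$ is a small absolute constant. Then for every $\tau\in T$*
$$\mathbf P\Big(\sup_{S(\tau,r)}Z\ge w\Big)\ge c\,2^{\kappa J}\Pi,\qquad\Pi=v^{-1/2}e^{-w^2/(2v)}.$$

**Proof.** First we show $\mathbf P(Z(t)\ge w)\asymp\Pi$. By Fact 3, only the lower bound for signs needs proof. Tilt by $e^{\lambda Z(t)}$, where $\lambda=w/v\in[1,2]$. Since $\sum\alpha_i^4\le c_0^2$, we have $\sum\log\cosh(\lambda\alpha_i)\ge\lambda^2v/2-1$.

The tilted mean $\sum\alpha_i\tanh(\lambda\alpha_i)$ lies in $[w-1,w]$, the tilted variance lies in $[v/2,v]$, and the Berry–Esseen error is $O(c_0/v)$. So $[w,w+1]$ has tilted probability at least $c/\sqrt v$. Undoing the tilt gives the claim.

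Let $E$ be a maximal $2^{1-J}r$-separated subset of $S(\tau,r)$. By (1), $|E|\ge c2^{\kappa J}$. Any distinct $t,s\in E$ satisfy
$$2^{j-J}r\le d(t,s)\le2^{j+1-J}r$$
for some $1\le j\le J$. For given $t$ and $j$ there are at most $C2^{\kappa j}$ such points $s$. The variance of $(Z(t)+Z(s))/2$ is at most $v'=v-Kj/4$. Fact 3, or the normal tail bound, gives
$$\mathbf P(Z(t)\ge w,\ Z(s)\ge w)\le Cv^{-1/2}e^{-w^2/(2v')}\le C\Pi e^{-(\kappa+1)j}.$$
The number $N$ of points $t\in E$ with $Z(t)\ge w$ therefore satisfies $\mathbf EN\ge c|E|\Pi$ and $\mathbf EN^2\le C|E|\Pi$. Now use $\mathbf P(N>0)\ge(\mathbf EN)^2/\mathbf EN^2$. ∎

Fix a small constant $c_1$ and a large constant $a_1$. As before, $a=u/\sqrt n$.

### A. A Gaussian field, for $a\le a_1$.

In this range $F_n(u)\le Cu^{\kappa-1}e^{-u^2/2}$. If $c_1u<2$, a standard normal variable, constant in $t$, suffices. Otherwise apply Lemma 3 with $r=1$ and $J=\lfloor\log_2(c_1u)\rfloor$, and put
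$$\xi(t)=u^{-1}\Big(\langle f(t),g\rangle+\sqrt{u^2-KJ}\,g_0\Big),$$
where $(g,g_0)$ is a standard normal vector. For small $c_1$ this field belongs to $\mathcal S$, and $\eta_n$ has the same law as $\xi$. Lemma 4, with $Z=u\xi$ and $v=w=u^2$, gives the required bound.

### B. One peak and $n-1$ rough plateaus, for $a>a_1$.

Put $r=a^{-2}$. One summand will select a ball of radius $r$, and the others will select a point of this ball. We need the following fact:
$$Y\text{ symmetric},\quad|Y|\le a\delta/2,\quad\mathbf P(Y\ne0)\le e^{-a^2/4}\quad\Longrightarrow\quad\|Y\|\le\delta.\tag{13}$$
It follows from $\mathbf EY^{2j}\le\delta^{2j}(a^2/4)^je^{-a^2/4}\le\delta^{2j}j!\le\delta^{2j}(2j-1)!!$.

**Step 1. The peak.** Let $p_0=c_2a^{2\kappa}e^{-a^2/2}$, where $c_2\le1$ is small. For large $a_1$ we have $2a^2p_0\le e^{-a^2/4}$. Let $\chi$ equal $1$ and $-1$ with probability $p_0$ each, and $0$ otherwise. Let $\tau$ be independent of $\chi$, with law $\mu$. Put
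$$\xi'(t)=\chi a\Big(1-\tfrac12\big(d(t,\tau)-r\big)_+\Big)_+.$$
The increment condition follows from (13). For $0\le\lambda\le a/4$,
$$\mathbf Ee^{\lambda\xi'(t)}-1\le p_0\lambda^2a^2e^{a^2/4}\le\lambda^2/2.$$
For $\lambda>a/4$, (1) gives
$$\mathbf Ee^{\lambda\xi'(t)}-1\le2p_0e^{\lambda a}\int e^{-a^2(d(t,y)-r)_+/8}\mu(dy)\le Cc_2e^{\lambda a-a^2/2}\le e^{\lambda^2/2}-1.$$
By symmetry, $\xi'\in\mathcal S$. With probability $p_0$, independently of $\tau$, we have $\chi=1$, and then $\xi'=a$ throughout $S(\tau,r)$.

This settles $n=1$. Below, $k=n-1\ge1$.

**Step 2. The height of the plateaus.** If $c_1\sqrt k\ge2$, take $f$ from Lemma 3 with $J=\lfloor\log_2(c_1\sqrt k)\rfloor$. Otherwise put $J=0$ and $f=0$. Let
$$v=KJ,\qquad b=\sqrt{a^2-v/k}.$$
Then $v\le k$, $2^J\asymp\sqrt n$ and $1+v\asymp1+\log n$.

For $0<p<1/2$ write
$$l=\log\frac{1-p}p,\qquad h=\Big(\frac{2l}{1-2p}\Big)^{1/2},\qquad\nu=(1-2p)h.$$
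Both $h$ and $\nu$ are continuous and decreasing in $p$. Let $p_*$ solve $\nu=b$. Since $\nu^2/2=l-2pl$ and $0\le2pl\le1$, we have $p_*\asymp e^{-a^2/2}$, with absolute constants.

The function $\Gamma(p)=k(1-p-b/h(p))$ satisfies $\Gamma(p_*)=kp_*$, and $\Gamma(p)\le kp_*-k(p-p_*)$ for $p\ge p_*$. Hence we can fix $p\in[p_*,2p_*]$ with
$$\Gamma(p)=j_0:=\lfloor kp_*\rfloor,\qquad0\le kp-j_0\le2.$$
Let $\mathbf P(H)=p$ and $\zeta=h(1_H-p)$. By Fact 2, $\|\zeta\|\le1$.

Call an integer $i$ *admissible* if
$$0\le i\le\min\big(\sqrt{kp},\ \sqrt v/(bh)\big),$$
and put $y_i=ibh\le\sqrt v$. Let $H_i$ be the event that exactly $j=j_0+i$ of $k$ independent copies of $H$ fail. On $H_i$, the sum of the copies of $\zeta$ is
$$s_i=h(k-j-kp)=kb-ih.$$
If $kp<1$, then $j=0$. Otherwise $j\le2kp$ and $|j-kp|\le2+\sqrt{kp}$. In both cases $j\le k/2$, and Stirling's formula gives $\binom kjp^j(1-p)^{k-j}\ge c/W$. Moreover,
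$$l(k-2j)=\nu s_i-k\nu^2/2\le s_i^2/(2k)\le kb^2/2-y_i+1.$$
Therefore
$$\mathbf P(H_i)=\binom kjp^j(1-p)^{k-j}e^{-l(k-2j)}\ge\frac cW\,e^{-kb^2/2+y_i}.\tag{14}$$

There are at least $c\sqrt{1+v}/R$ admissible integers. Indeed, if $R=\sqrt{1+\log n}$, the integer $0$ suffices. Otherwise $R=a^2<\sqrt{1+\log n}$. Then $kp\ge cv$ and $bh\le2a^2$, so their number is at least $\max(1,c\sqrt v/a^2)$.

**Step 3. The roughness.** Fix $t_0\in T$. Let $\sigma$ be a vector of independent symmetric signs, independent of $H$, and put
$$\xi''(t)=\frac ba\,\zeta+\frac{\langle1_Hf(t)+1_{H^c}f(t_0),\ \sigma\rangle}{a\sqrt k}.$$
Conditioning on $1_H$ gives $\|\xi''(t)\|^2\le b^2/a^2+v/(ka^2)=1$. The increments are symmetric, vanish outside $H$, and are bounded by $C_0c_1a\,d(t,s)$. Since $p\le e^{-a^2/4}$, (13) shows that $\xi''\in\mathcal S$.

On $H_i$, the sum of $k$ copies of $\xi''$, multiplied by $a$, equals
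$$ka^2-v-y_i+Z(t),$$
where $Z$ collects the terms containing signs. Condition on which copies of $H$ occur. At least half of them do, and the coefficients of $Z$ are at most $\sqrt{K/k}$ in absolute value. If $J\ge1$, Lemma 4 thus applies, for small $c_1$, with $w=v+y_i$. For every $\tau$, the conditional probability that $\sup_{S(\tau,r)}Z\ge v+y_i$ is at least
$$cn^{\kappa/2}(1+v)^{-1/2}e^{-v/2-y_i}.$$
This also holds for $J=0$, since then $n$ is bounded and $v=y_i=Z=0$.

Multiply by (14), sum over the admissible $i$, and use $kb^2+v=ka^2$. For every $\tau\in T$ we get
$$\mathbf P\Big(\sup_{t\in S(\tau,r)}\sum_{j=1}^k\xi_j''(t)\ge ka\Big)\ge\frac{cn^{\kappa/2}}{RW}\,e^{-ka^2/2}.\tag{15}$$

**Step 4. The mixture.** Let $\xi$ have the law of $\xi'$ with probability $1/n$, and the law of $\xi''$ otherwise. Then $\xi\in\mathcal S$. Exactly one of its $n$ copies is of the first type with probability $(1-1/n)^{n-1}\ge1/e$. Require $\chi=1$ for this copy, condition on its centre $\tau$, and apply (15) to the other copies. Since $a^2\sqrt n=L$ and $na^2=u^2$,
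$$\mathbf P\Big(\sup_T\eta_n\ge u\Big)\ge c\,a^{2\kappa}e^{-a^2/2}\,\frac{n^{\kappa/2}}{RW}\,e^{-ka^2/2}=cF_n(u).$$
This completes the proof of Theorem 1. ∎
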